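\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\Tl{\tilde{T}}
\def\TT{\mathcal{T}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\DD{\mathcal{D}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A sharp lower bound for syzygy reduction]{A sharp lower bound for
syzygy reduction of real multilevel Toeplitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalil, Mourrain and Schatzman solve a Toeplitz system by dividing by
two syzygies, which come from two special linear systems, and they ask
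for a two-level version. We show that for real Toeplitz matrices with
levels of sizes $n_1\ge\dots\ge n_d\ge2$, the number which replaces two
is exactly $2n_2\cdots n_d$. Given fewer right-hand sides, depending
continuously on the matrix, some singular matrix makes all the systems
solvable. No polynomial formula, of any degree, gives the inverse from
the matrix and fewer such solutions. No continuous rewriting of the kind
used for one level leads to a univariate syzygy module of smaller rank.
For complex matrices we determine the number of systems within a factor
of two.
\end{abstract}

\maketitle

\section{Introduction}
Much of the theory of structured matrices rests on one phenomenon: after
a few well-chosen systems have been solved, all the others can be solved
by additions and multiplications. For a Toeplitz matrix two systems are
enough. This goes back to Gohberg and Semencul \cite{GS}, whose formula
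needs a non-zero pivot. The fundamental equations of Heinig and Rost
\cite{HR} need no such condition: if both are solvable, then the matrix
is invertible and its inverse is a polynomial in the two solutions. See
\cite{LS} for a variant, and \cite{BGY} for superfast solvers built on
formulas of this kind.

Khalil, Mourrain and Schatzman \cite{KMS13} explain the number two as
the rank of a module. They attach three univariate polynomials to a
Toeplitz matrix $T$. The two special solutions give a basis of the
syzygies of these polynomials, and $T^{-1}g$ is read off from a
remainder modulo this basis. They close by proposing to obtain
Gohberg-Semencul decompositions of two-level Toeplitz matrices in the
same way. In \cite{KMS09} they had written down bivariate syzygies for
this purpose, using three special systems.

For $d$ levels of sizes $n_1\ge\dots\ge n_d$ one can always forget the
inner structure. The matrix is then block Toeplitz with blocks of order
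$b=n_2\cdots n_d$, and the block theory uses $2b$ systems \cite{GH,HR}.
For two levels, Sakhnovich \cite{Sa} recovers the inverse from only
$4n_1n_2$ numbers, but these numbers are still taken from the solutions
of $2b$ systems; see \cite{RS} for three levels. We know of no earlier
lower bound on the number of systems which grows with the sizes.
Counting parameters cannot give one, since $2^d$ vectors already have
more entries than $T$ has parameters.

In this paper we prove that, for real matrices, the inner structure does
not save a single system. We allow any right-hand sides which depend
continuously on $T$, so that each may be computed from the previous
solutions. If there are fewer than $2b$ of them, they fail to detect
some singular matrix, and they miss the large singular value of some
arbitrarily large inverses (Theorem \ref{thm:main}). It follows that
$2b$ is the least number of systems in an inversion formula which is
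polynomial, or merely bounded on bounded sets. It is also the least rank
of a univariate syzygy module which presents these matrices in the sense
of Definition \ref{def:pres} (Theorem \ref{thm:count}). For an
$n\times n$ grid the three systems of \cite{KMS09} must thus become
$2n$, and for an $n\times n\times n$ grid one needs $2n^2$. For complex
matrices the answer lies between $b$ and $2b$. All these bounds count
systems or generators, and not arithmetic operations.

The proof rests on an example: a real projective space of dimension
$2b-1$ parametrizing multilevel Toeplitz matrices of corank one, in such
a way that the left kernel of each matrix is the line which labels it.
We get these matrices as moment matrices of real hypersurfaces, and the
main step is to find a $2b$-dimensional space of polynomials without
semidefinite factors. The model for this step is the observation of
Brelot and Choquet \cite{BC} that harmonic polynomials have no such
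factor. We conclude with the Borsuk-Ulam theorem, as is done for
nonlinear widths \cite{DHM}. Related topological arguments bound the
number of branchings in an algorithm \cite{Sm} and the number of
equations of generic symmetric determinantal varieties \cite{Ba}.

Throughout, $d\ge1$ and $n_1\ge\dots\ge n_d\ge 2$. We put
$$
E=\prod_{j=1}^d\{0,\dots,n_j-1\},\qquad N=n_1\cdots n_d,\qquad b=N/n_1 .
$$
We write $\TT$ for the space of real matrices
$T=(t_{\alpha-\beta})_{\alpha,\beta\in E}$, and $\RR[x]_{<\nu}$ for the
polynomials of degree less than $\nu$. Vectors carry the Euclidean norm
and matrices the associated operator norm.

\section{Syzygies and multilevel Toeplitz matrices}
The number two plays three roles for one level. We make a definition for
each of them.

\begin{defn}
A \emph{fundamental family} of length $r$ on a set $\DD\subset\TT$ is a
list of continuous maps $g_1,\dots,g_r:\DD\to\RR^E$ such that $T\in\DD$
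is invertible as soon as each system $Tu=g_i(T)$ has a solution.
\end{defn}

\begin{defn}\label{def:formula}
An \emph{inversion formula} of length $r$ consists of continuous maps
$G_i:\TT\times(\RR^E)^{i-1}\to\RR^E$, $1\le i\le r$, and of a map
$\Phi:\TT\times(\RR^E)^r\to\RR^{E\times E}$ which is bounded on bounded
sets, such that for every invertible $T\in\TT$
$$
T^{-1}=\Phi(T,u_1,\dots,u_r),\quad\text{where}\quad
T\,u_i=G_i(T,u_1,\dots,u_{i-1}).
$$
\end{defn}

\begin{defn}\label{def:pres}
Fix positive integers $\nu_0,\dots,\nu_r$ with sum $\nu$. A
\emph{presentation} of rank $r$ consists of polynomials
$a_0,\dots,a_r\in\RR[x]$ and of a surjective linear map
$\pi:\RR[x]_{<\nu}\to\RR^E$, all depending continuously on $T\in\TT$,
such that for every $T$:
\begin{itemize}
\item $\gcd(a_0,\dots,a_r)=1$, $\deg a_i\le\nu-\nu_i$, and $a_0$ is
monic of degree $\nu-\nu_0$;
\item $\pi^{-1}(\im T)=\im S$, where
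$$
S:\prod_{i=0}^r\RR[x]_{<\nu_i}\to\RR[x]_{<\nu},\qquad
S(p_0,\dots,p_r)=a_0p_0+\dots+a_rp_r .
$$
\end{itemize}
\end{defn}

The second condition says that $\sum a_ip_i=f$ is solvable within the
degree bounds exactly when $Tu=\pi f$ is solvable. The module of
syzygies of $(a_0,\dots,a_r)$ is free of rank $r$. We place no bound on
$\nu$, and the $a_i$ need not be linear in $T$.

\begin{prob}\label{pb}
Find the least length of a fundamental family on $\TT$, the least length
of an inversion formula, and the least rank of a presentation.
\end{prob}

In this section we show that all three are at most $2b$. This is the
classical bound for block Toeplitz matrices. We derive it by extending
the construction of \cite{KMS13}.

\begin{prop}\label{prop:presfund}
A presentation of rank $r$ gives a fundamental family of length $r$ on
$\TT$.
\end{prop}
\begin{proof}
The polynomial $\mu=x^{\nu_0}a_0$ is monic of degree $\nu$, so we may
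identify $\RR[x]_{<\nu}$ with $\RR[x]/(\mu)$. For $1\le i\le r$ let
$f_i$ be the remainder of $x^{\nu_i}a_i$ modulo $\mu$, and let
$g_i=\pi f_i$. These vectors depend continuously on $T$.

Suppose that every $g_i$ lies in $\im T$. Then every $f_i$ lies in
$\im S$. Since $\im S$ is spanned by the $x^ka_i$ with $k<\nu_i$, it is
stable under multiplication by $x$ modulo $\mu$. So it is an ideal
containing $a_0,\dots,a_r$, that is, the whole ring. As $\pi$ is
surjective, so is $T$.
\end{proof}

\subsection{A module of rank $2b$}
Let $L=2^dN$ and, for $\gamma\in\ZZ^d$,
$$
\varphi(\gamma)=\sum_{j=1}^d\gamma_j\prod_{i<j}(2n_i).
$$
If $\varphi(\gamma)\equiv0\pmod L$ and $|\gamma_j|<2n_j$ for all $j$,
then $\gamma_1,\gamma_2,\dots$ vanish in turn. Hence $\varphi$ is
injective modulo $L$ on $E-E$. We put
$$
\Tl(x)=\sum_{\gamma\in E-E}t_\gamma\,x^{\varphi(\gamma)\bmod L}.
$$
The set $\varphi(E)\subset\{0,\dots,L-1\}$ consists of $b$ intervals of
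length $n_1$, which we call \emph{runs}. They start at multiples of
$2n_1$, the first one at $0$. The complement therefore consists of $b$
non-empty intervals, which we call \emph{gaps}.

\begin{prop}\label{prop:kron}
There is a presentation of rank $2b$.
\end{prop}
\begin{proof}
Take $a_0=x^L-1$ and $\nu_0=n_1$. Number the runs and gaps from $1$ to
$2b$, and let the $i$-th one start at $s_i$ and have length $\nu_i$. For
a run, let $a_i$ be the remainder of $x^{s_i}\Tl$ modulo $a_0$. For a
gap, let $a_i=x^{s_i}$. Then $\nu=L+n_1$, the degree bounds hold, and
$a_0$ is coprime to each $x^{s_i}$.

Let $(\pi f)_\alpha$ be the coefficient of $x^{\varphi(\alpha)}$ in the
remainder of $f$ modulo $a_0$. For $p=(p_0,\dots,p_{2b})$, the
coefficients of the components attached to the runs form a vector
$u(p)\in\RR^E$. Since $\pi(x^ka_i)=(t_{\alpha-\beta})_{\alpha\in E}$
when $s_i+k=\varphi(\beta)$ lies in the run $i$, we have
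\begin{equation}\label{eq:piS}
\pi S(p)=T\,u(p).
\end{equation}
The restriction of $S$ to $\{p:u(p)=0\}$ does not depend on $T$, and it
is an isomorphism onto $\ker\pi$. Together with \eqref{eq:piS} this
gives $\pi^{-1}(\im T)=\im S$.
\end{proof}

For $d=1$ we recover the polynomials $x^{2n}-1$, $\Tl$, $x^n$ of
\cite{KMS13}, and Proposition \ref{prop:presfund} gives the two systems
used there.

\subsection{Euclidean division}
\begin{prop}\label{prop:division}
There is an inversion formula of length $2b$ in which the $G_i$ are
affine functions of $T$ alone and $\Phi$ is polynomial.
\end{prop}
\begin{proof}
We keep the notation of the last two proofs, and write
$\sigma_0,\dots,\sigma_{2b}$ for the canonical basis of
$\RR[x]^{2b+1}$. Here $f_i=x^{\nu_i}a_i$, since this polynomial has
degree less than $\nu$, and $g_i=\pi f_i$ is affine in $T$. Let
$Tu_i=g_i$. By the end of the previous proof there is a unique $p^{(i)}$
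with $u(p^{(i)})=u_i$ and $S(p^{(i)})=f_i$, and its coefficients are
polynomials in $T$ and $u_i$. The vectors
$\rho_i=x^{\nu_i}\sigma_i-p^{(i)}$ are syzygies.

Let $Z$ be the endomorphism of the source of $S$ which multiplies by
$x$, then replaces $x^{\nu_0}\sigma_0$ by $0$ and $x^{\nu_i}\sigma_i$ by
$p^{(i)}$ for $i\ge1$. This is one step of division by the $\rho_i$, and
$S(Zp)\equiv x\,S(p)$ modulo $\mu$. Choose a gap $i$ and put
$e=Z^{L-s_i}\sigma_i-\sigma_0$. Then $S(e)=x^L-a_0=1$, so that
$S(Z^{\varphi(\alpha)}e)=x^{\varphi(\alpha)}$. By \eqref{eq:piS}, the
column $\alpha$ of $T^{-1}$ is $u(Z^{\varphi(\alpha)}e)$.
\end{proof}

One may hope that syzygies in several variables do better. The following
example shows what goes wrong with the first candidate.

\begin{exmp}\label{ex}
Let $d=2$. The syzygies in \cite[Section 3.2]{KMS09} come from three
systems with matrix $T$. Their right-hand sides are the coefficients on
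$E$ of $1$, $x^{n_1}T(x,y)$ and $y^{n_2}T(x,y)$ modulo
$(x^{2n_1}-1,y^{2n_2}-1)$, where $T(x,y)=\sum t_{ij}x^iy^j$. Take
$n_1=n_2=2$ and $T(x,y)=\tau+xy^{-1}+x^{-1}y$. In the basis $1,x,y,xy$,
$$
T=\begin{pmatrix}\tau&0&0&0\\0&\tau&1&0\\0&1&\tau&0\\0&0&0&\tau\end{pmatrix},
$$
and the right-hand sides are $1$, $xy$, $xy$. As $\tau\to1$ the three
solutions converge, while $\|T^{-1}\|\to\infty$.
\end{exmp}

We shall see that the same thing happens for every continuous choice of
$2b-1$ right-hand sides.

\section{Construction of the singular matrices}
Let $m=(n_1-1,\dots,n_d-1)$. By a \emph{form} we mean a real polynomial
in $d$ pairs of variables $(x_j,y_j)$ which is homogeneous in each pair.
Every factor of a non-zero form is a form. A form is \emph{semidefinite}
if it does not change sign on $\RR^{2d}$. Let $V$ be the space of forms
of multidegree $m$. We identify $w\in\RR^E$ with
$\sum_\alpha w_\alpha x^\alpha y^{m-\alpha}\in V$.

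\begin{defn}
A non-zero form is \emph{admissible} if it has no non-constant
semidefinite factor.
\end{defn}

\subsection{A space of admissible forms}
Let $V_j$ be the space of binary forms of degree $m_j$ in $(x_j,y_j)$,
with the inner product of $L^2$ of the unit circle. Let
$Q_j\subset V_j$ be the subspace of multiples of $x_j^2+y_j^2$, and
$P_j$ its orthogonal complement. Then $\dim Q_j=n_j-2$ and $\dim P_j=2$.
For the inner product $\langle\cdot,\cdot\rangle$ of $L^2$ of the
product of the $d$ circles, we get an orthogonal decomposition
$$
V=V_1\otimes\dots\otimes V_d=\bigoplus_{B\subset\{1,\dots,d\}}V_B,\qquad
V_B=\bigotimes_{j\in B}Q_j\otimes\bigotimes_{j\notin B}P_j .
$$
We write $w_B$ for the component of $w$ in $V_B$.

\begin{prop}\label{prop:factor}
Let $w=pc\in V$ with $p$ semidefinite, and let $A$ be the set of indices
$j$ such that $p$ has positive degree in $(x_j,y_j)$. If $w_B\ne0$, then
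$w_{A\cup B}\neq0$.
\end{prop}
\begin{proof}
Negating one pair of variables cannot change the sign of $p$. So $p$ has
an even degree $2k_j$ in the pair $j$, and $k_j\ge1$ for $j\in A$. The
form $q=\prod_{j\in A}(x_j^2+y_j^2)^{k_j}$ has the same multidegree as
$p$ and equals $1$ on the product of the circles.

For $j\notin A$, both $w$ and $c$ have degree $m_j$ in the pair $j$. Let
$\Pi$ be the operator which acts on these pairs only, as the orthogonal
projection onto $Q_j$ if $j\in B$ and onto $P_j$ otherwise. Since $p$
does not involve these pairs, $\Pi w=pc'$ with $c'=\Pi c$. On the other
hand
$$
\Pi w=\sum_{B'\setminus A\,=\,B\setminus A}w_{B'} .
$$
This sum contains $w_B\ne0$, so $c'\ne0$. The form $qc'$ lies in
$V_{A\cup B}$, because $q$ is divisible by $x_j^2+y_j^2$ for each
$j\in A$. Therefore
$$
\langle w_{A\cup B},qc'\rangle=\langle\Pi w,qc'\rangle=\int p\,(c')^2 .
$$
The integrand is a non-zero semidefinite form, and a non-zero form does
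not vanish identically on the product of the circles. So the integral is
not zero.
\end{proof}

\begin{prop}\label{prop:W}
There is a subspace $W\subset V$ of dimension $2b$ whose non-zero
elements are all admissible.
\end{prop}
\begin{proof}
For $0\le s\le d-1$ and $1\le j\le d$ put
$$
V^s=\bigoplus_{|B|=s}V_B,\qquad
K^s_j=\bigoplus_{|B|=s,\ j\in B}V_B .
$$
The codimension of $K_j^s$ in $V^s$ is
$$
\delta_{s,j}=2^{d-s}\sum_{|B|=s,\ j\notin B}\ \prod_{i\in B}(n_i-2).
$$
Since $n_1\ge n_j$, we have $\delta_{s,j}\ge\delta_{s,1}$. Hence a
general subspace $W^s\subset V^s$ of dimension $\delta_{s,1}$ meets each
of $K^s_1,\dots,K^s_d$ only in $0$. Put
$W=W^0\oplus\dots\oplus W^{d-1}$. Then
$$
\dim W=\sum_{s=0}^{d-1}\delta_{s,1}
=2\prod_{i=2}^d\bigl(2+(n_i-2)\bigr)=2b .
$$

Suppose that a non-zero $w\in W$ has a non-constant semidefinite factor.
Let $A$ be as in Proposition \ref{prop:factor}, and pick $j\in A$. Let
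$s$ be the largest size of a set $B$ with $w_B\ne0$. The component of
$w$ in $V^s$ is a non-zero element of $W^s$, so it does not lie in
$K_j^s$. Thus $w_B\ne0$ for some $B$ with $|B|=s$ and $j\notin B$. But
then $w_{A\cup B}\ne0$ and $|A\cup B|>s$, a contradiction.
\end{proof}

\subsection{From forms to matrices}
Let $J$ be the matrix of the involution $\alpha\mapsto m-\alpha$ of $E$.
The map $T\mapsto H=TJ$ is a bijection from $\TT$ onto the space $\HH$
of real multilevel Hankel matrices
$H=(h_{\alpha+\beta})_{\alpha,\beta\in E}$. These are the symmetric
matrices given by
\begin{equation}\label{eq:lambda}
v^{\mathsf t}Hw=\lambda(vw),\qquad v,w\in V,
\end{equation}
where $\lambda$ is any linear functional on the forms of multidegree
$2m$.

We use the sign-changing criterion \cite[Theorem 4.5.1]{BCR}: if an
irreducible real polynomial $f$ takes both signs, then $f$ divides every
real polynomial which vanishes at all the real zeros of $f$.

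\begin{prop}\label{prop:kernel}
If $w\in V$ is admissible, there is a positive semidefinite $H\in\HH$
with $\ker H=\RR w$.
\end{prop}
\begin{proof}
A square is semidefinite, so $w$ has no repeated factor. Each
irreducible factor of $w$ takes both signs. Hence a form $v\in V$ which
vanishes at all real zeros of $w$ is divisible by $w$, and lies in
$\RR w$ for reasons of degree. Since $V$ has finite dimension, finitely
many real zeros $\xi_1,\dots,\xi_\ell$ of $w$ already force
$v\in\RR w$. Take $\lambda(f)=\sum_kf(\xi_k)$ in \eqref{eq:lambda}, so
that $v^{\mathsf t}Hv=\sum_kv(\xi_k)^2$.
\end{proof}

Let $\Sigma$ be the Euclidean unit sphere of $W\subset\RR^E$. Its
dimension is $2b-1$.

\begin{prop}\label{prop:family}
There is a continuous map $w\mapsto H(w)$ from $\Sigma$ to $\HH$ such
that $H(w)$ is positive semidefinite, $\ker H(w)=\RR w$ and
$H(-w)=H(w)$.
\end{prop}
\begin{proof}
By \eqref{eq:lambda}, $Hw=0$ means that $\lambda$ vanishes on $wV$.
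Multiplication by $w$ is injective, so $\{H\in\HH:Hw=0\}$ has
codimension $N$ for every $w\in\Sigma$. The projection $R_w$ of $\HH$
onto this subspace, orthogonal for a fixed inner product, is therefore
continuous in $w$. Clearly $R_{-w}=R_w$.

For $H\in\HH$ and $w\in\Sigma$ put
$$
\theta_H(w)=\max\Bigl(0,\ \min\bigl\{v^{\mathsf t}(R_wH)v:\
v\in\RR^E,\ \|v\|=1,\ v^{\mathsf t}w=0\bigr\}\Bigr).
$$
The function $\theta_H$ is continuous and even. Where it is positive,
$R_wH$ is positive semidefinite with kernel $\RR w$. By Propositions
\ref{prop:W} and \ref{prop:kernel}, the open sets $\{\theta_H>0\}$ cover
$\Sigma$. Choose $H_1,\dots,H_\ell$ giving a finite subcover, and take
$$
H(w)=\sum_{k=1}^\ell\theta_{H_k}(w)\,R_wH_k . \qedhere
$$
\end{proof}

\section{The number of generators}
Let $\PP$ be the set of $T\in\TT$ such that $TJ$ is positive definite,
and $\PP_0$ the set of those such that $TJ$ is positive semidefinite. We
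use the Borsuk-Ulam theorem in the following form
\cite[Theorem 2.1.1]{Ma}: a continuous odd map from a sphere of
dimension $k$ to $\RR^r$, with $r\le k$, has a zero.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $n_1,\dots,n_d$, such that
the following holds for every $r<2b$.
\begin{enumerate}
\item For all continuous maps $g_1,\dots,g_r:\PP_0\to\RR^E$, there is a
matrix $T\in\PP_0$ of rank $N-1$ for which every system $Tu=g_i(T)$ has
a solution.
\item For all continuous maps $g_1,\dots,g_r:\PP\to\RR^E$ and all $K>0$,
there is a matrix $T\in\PP$ with
$$
\|T\|\le1,\qquad\|T^{-1}\|\ge K,\qquad
\|T^{-1}g_i(T)\|\le C\,\|g_i(T)\|\quad(1\le i\le r).
$$
\end{enumerate}
\end{thm}
\begin{proof}
Take $H(w)$ from Proposition \ref{prop:family}, multiplied by a positive
constant so that $\|H(w)\|\le1/2$ on $\Sigma$.

(1) Put $T(w)=H(w)J$. Since $T(-w)=T(w)$, the map
$$
w\longmapsto\bigl(w^{\mathsf t}g_1(T(w)),\dots,w^{\mathsf t}g_r(T(w))\bigr)
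$$
is continuous and odd on $\Sigma$, so it vanishes at some $w$. The image
of $T(w)$ is the hyperplane orthogonal to $w$, and it contains all the
$g_i(T(w))$.

(2) By compactness, the second smallest eigenvalue of $H(w)$ has a
minimum $c$ on $\Sigma$, with $0<c\le1/2$. We take $C=1/c$. Integration
over the product of the circles gives, after scaling, a positive
definite $H_*\in\HH$ of norm $1$. Choose $0<\varepsilon<\min(c,1/K)$ and
put
$$
H'(w)=H(w)+\varepsilon H_*,\qquad T(w)=H'(w)J\in\PP .
$$
Then $\|T(w)\|\le1$. Since $w^{\mathsf t}H'(w)w\le\varepsilon$, the
smallest eigenvalue of $H'(w)$ lies in $(0,\varepsilon]$, and
$\|T(w)^{-1}\|\ge K$. The other eigenvalues are at least $c$.

Let $z(w)$ be the orthogonal projection of $w$ onto the eigenline of the
smallest eigenvalue. This eigenvalue is simple, so $z$ is continuous,
and $z$ is odd because $H'$ is even. Moreover $z(w)\ne0$, for otherwise
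$w^{\mathsf t}H'(w)w\ge c>\varepsilon$. By the Borsuk-Ulam theorem there
is a $w$ such that $z(w)^{\mathsf t}g_i(T(w))=0$ for all $i$. For
$T=T(w)$, each $g_i(T)$ then lies in the sum of the other eigenspaces of
$H'(w)$. Hence
$$
\|T^{-1}g_i(T)\|=\|H'(w)^{-1}g_i(T)\|\le\|g_i(T)\|/c. \qedhere
$$
\end{proof}

In (2) the maps $g_i$ are only defined on invertible matrices. They may
even be computed from a full knowledge of $T^{-1}$. We can now answer
Problem \ref{pb}.

\begin{thm}\label{thm:count}
For real Toeplitz matrices with levels $n_1\ge\dots\ge n_d\ge2$, the
least length of a fundamental family on $\TT$, the least length of an
inversion formula and the least rank of a presentation are all equal to
$2b=2n_2\cdots n_d$.
\end{thm}
\begin{proof}
The upper bounds are Propositions \ref{prop:presfund}, \ref{prop:kron}
and \ref{prop:division}. Theorem \ref{thm:main}(1) gives the lower bound
for fundamental families, and Proposition \ref{prop:presfund} transfers
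it to presentations.

Consider an inversion formula of length $r<2b$. By induction on $i$, the
vectors $g_i(T)=G_i(T,u_1,\dots,u_{i-1})$ and $u_i=T^{-1}g_i(T)$ are
continuous functions of $T\in\PP$. Apply Theorem \ref{thm:main}(2) with
$K=1,2,\dots$ to get a bounded sequence of matrices. If
$u_1,\dots,u_{i-1}$ are bounded along this sequence, then so is $g_i$,
by continuity of $G_i$, and so is $u_i$, because $\|u_i\|\le C\|g_i\|$.
Thus $\Phi(T,u_1,\dots,u_r)$ stays bounded, while $T^{-1}$ does not.
\end{proof}

The bound for inversion formulas applies to syzygies in any number of
variables. Suppose that the coefficients of some syzygies are
polynomials in $T$ and in $r$ special solutions, chosen as in Definition
\ref{def:formula}. Suppose also that division by these syzygies gives
$T^{-1}g$ for every $g$, through a fixed sequence of additions and
multiplications, as it does for one level. Taking for $g$ the vectors of
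the canonical basis, we obtain an inversion formula, so $r\ge2b$. For
two levels $2b\ge4$, and the three systems of Example \ref{ex} fall
short for all sizes. Allowing systems with the transposed matrix does
not help, since $T^{\mathsf t}=JTJ$.

\begin{rem}
Continuity cannot be dropped: one vector outside $\im T$, chosen for
each singular $T$, would do. But a few case distinctions do not remove
the obstruction. If $\TT$ is the union of $\ell$ arbitrary subsets, each
carrying a fundamental family of length $r$, then $\ell r\ge2b$.

Indeed, the proof of Theorem \ref{thm:main}(1) now gives $\ell r$ odd
functions, each defined and continuous on a symmetric subset of
$\Sigma$, and at every point one of them is defined and non-zero. For
such a function $f$ put $U=\{f>0\}$, and replace $f$ by
$\dist(\cdot,-U)-\dist(\cdot,U)$, or by $0$ if $U$ is empty. The new
function is odd and continuous on all of $\Sigma$, and it is non-zero on
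$U\cup-U$. The $\ell r$ new functions have no common zero, so
$\ell r\ge2b$.
\end{rem}

\subsection{Complex matrices}
Fundamental families and inversion formulas are defined in the same way
over $\CC$, with complex right-hand sides.

\begin{cor}\label{cor:complex}
On the set of Hermitian positive semidefinite multilevel Toeplitz
matrices, the least length of a fundamental family is $b$. An inversion
formula valid for the positive definite ones has length at least $b$.
For all complex multilevel Toeplitz matrices, both least lengths lie
between $b$ and $2b$.
\end{cor}
\begin{proof}
Put $\zeta_j=x_j+\mathrm{i}y_j$. The forms
$\zeta^\alpha\bar\zeta^{\,m-\alpha}$, $\alpha\in E$, are a basis of
$V\otimes\CC$. Let $M$ be the invertible matrix whose columns are their
coordinates. For $H\in\HH$ we have, by \eqref{eq:lambda},
$$
(M^*HM)_{\alpha\beta}
=\lambda\bigl(\zeta^{\,m-(\alpha-\beta)}\,\bar\zeta^{\,m+(\alpha-\beta)}\bigr),
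$$
so $T'=M^*HM$ is a Hermitian multilevel Toeplitz matrix. It is positive
definite, or semidefinite, when $H$ is. The system $T'u=g$ reads
$H(Mu)=(M^*)^{-1}g$, which is a pair of real systems with matrix $H$.
Thus $r<b$ complex right-hand sides give $2r<2b$ real ones, to which
Theorem \ref{thm:main} applies. Norms change by bounded factors, and
both lower bounds follow as in the proof of Theorem \ref{thm:count}.

Conversely, let $T'$ be Hermitian positive semidefinite and singular,
and let $w\ne0$ be in its kernel. The number $w^*T'w$ does not change
when $w$ is translated with its support staying in $E$, so these
translates are in the kernel too. We may thus assume that
$w_\alpha\ne0$ for some $\alpha$ with $\alpha_1=0$. The canonical vector
$e_\alpha$ is then outside $\im T'$. So the $b$ vectors $e_\alpha$ with
$\alpha_1=0$ form a fundamental family. Finally, the proofs of Section 2
hold over $\CC$ and give the upper bound $2b$.
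\end{proof}

The formulas of \cite{GS,GH} invert a principal submatrix of the
inverse. For positive definite $T'$, the inverse of a principal
submatrix of $(T')^{-1}$ has norm at most $\|T'\|$. The lower bound $b$
therefore remains true when $\Phi$ takes all such inverses as further
arguments.

\subsection{Total degree}
The quasi-Hankel matrices of \cite{MP} are often indexed by monomials of
bounded total degree. The same method applies to them.

\begin{prop}
Let $k\ge1$, and consider the real matrices $(h_{\alpha+\beta})$ indexed
by the $\alpha,\beta\in\NN^d$ with $|\alpha|,|\beta|\le k$. On the
positive semidefinite ones, the least length of a fundamental family is
$$
D=\binom{k+d}{d}-\binom{k+d-2}{d}.
$$
An inversion formula valid for the positive definite ones has length at
least $D$.
\end{prop}
\begin{proof}
Let $V$ now be the space of homogeneous polynomials of degree $k$ in
$x_0,\dots,x_d$, and $W$ the subspace of harmonic ones, which has
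dimension $D$. On the unit sphere of $\RR^{d+1}$, an element $w\ne0$ of
$W$ is orthogonal to all polynomials of lower degree. If $w=pc$ with $p$
semidefinite and non-constant, then $0=\int wc=\int pc^2\ne0$, which is
absurd; this is the argument of \cite{BC}. With this $W$, and with $H_*$
given by integration on the sphere, the proofs of Propositions
\ref{prop:kernel} and \ref{prop:family} and of the lower bounds in
Theorems \ref{thm:main} and \ref{thm:count} apply without change, $J$
being omitted.

Conversely, $D$ is the number of monomials of $V$ which are not
divisible by $x_1^2$. Let $H$ be positive semidefinite and singular, and
choose $w\ne0$ in $\ker H$ in which the factor $x_1$ has the least
multiplicity. If $w=x_1^2c$, then
$\lambda((x_0x_1c)^2)=\lambda(w\cdot x_0^2c)=0$, so $x_0x_1c\in\ker H$,
against the choice of $w$. Hence one of the $D$ monomials occurs in $w$,
and the corresponding canonical vector is outside $\im H$.
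\end{proof}

\section{Conclusion}
For real multilevel Toeplitz matrices and continuous right-hand sides,
syzygy reduction can be carried out with $2n_2\cdots n_d$ special
systems and not with fewer. The least rank of a presentation by
univariate syzygies is the same number. It equals two only for one
level, and it is what one gets by ignoring all levels but the longest.
The obstruction is a projective space of matrices of corank one, and it
does not depend on the degree or on the cost of the formula.

These results do not exclude a superfast multilevel solver which works
in another way, for instance one which computes only a few entries of
each special solution. Our proof uses positivity, and it leaves two
questions open: the exact value between $b$ and $2b$ for complex
matrices, and the case of polynomial right-hand sides in positive
characteristic.

\end{document}
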